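\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Line Spectral Estimation Against Spiky Noise Without Separation: Nearly Linear Sparsity in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for the removal of spiky noise from a line spectrum with many sources assume that the sources are separated, or that they lie on a known grid. We show that neither assumption is needed. Consider $N$ uniform samples, in any fixed dimension, of $r$ sinusoids with arbitrary frequencies, arbitrary magnitudes and independent uniform phases. An adversary overwrites a random set of samples of any fixed density below one half. We give a polynomial-time algorithm that restores all samples outside a thin boundary frame, to any polynomial number of bits, whenever $r\le N/\mathrm{polylog}\,N$. The sources may form clusters of any size and depth. The outlier density is optimal, and the number of sources is optimal up to logarithmic factors. Additional dense noise is amplified only by a constant. The proof rests on a least singular value bound, which shows that a Hankel matrix with random phases controls the Toeplitz matrix of the magnitudes up to a polynomial factor, for every configuration of frequencies.
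\end{abstract}

\begin{IEEEkeywords}
Line spectral estimation, spiky noise, minimum separation, Hankel matrix, convex optimization.
\end{IEEEkeywords}

\section{Introduction}
Line spectral estimation (LSE) recovers the frequencies of a sum of sinusoids from its samples. In radar, sonar and imaging, the frequencies are the coordinates of targets. Two difficulties often occur together. Targets may be much closer than the Rayleigh length, and faulty electronics may replace some samples by unrelated values, called spiky noise. This paper treats the two difficulties at once.

Each of them is well understood alone. On clean samples, Prony's method and the matrix pencil \cite{hua} resolve arbitrarily close sources. For separated sources, total variation (TV) minimization \cite{cfg} can be made robust to spikes. Fernandez-Granda, Tang, Wang and Zheng \cite{ftwz} proved this in one dimension by adding an $\ell_1$ penalty. Valiulahi, Haddadi and Amini \cite{vha}, whose paper is our starting point, treated two dimensions. With $N$ samples, random phases and randomly placed spikes, these results allow order $N/\log^2N$ sources and spikes.

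Both results require a minimum separation, although the first experiment in \cite{vha} draws its sources without one. The requirement is severe. Independent uniform frequencies typically violate it once $r\gg\sqrt N$. It is also intrinsic to the TV program. As two sources with amplitudes $a_1,a_2$ merge, their samples approach those of one source of cost $|a_1+a_2|<|a_1|+|a_2|$, and the true solution stops being optimal. The question is therefore whether spiky noise itself limits resolution, or whether the limit belongs to the method.

Other approaches leave this question open. Robust enhanced matrix completion \cite{chenchi} tolerates a constant fraction of spikes when $N\gtrsim\mu^2r^2\log^3N$, where the incoherence $\mu$ diverges as sources merge. Nonconvex Hankel methods \cite{asap,hsgd} also need incoherence. The results of \cite{nt,li} allow nearly linear sparsity, but on a known grid. Chen and De \cite{chende} handle arbitrary phases and every outlier rate below $1/2$ with about $r^2$ queries, for integer frequencies. Algebraic decoders \cite{ckp,kp} need no separation and allow arbitrary error positions, but their unique decoding radius is a fraction $O(1/r)$ of the samples. Finally, the separation-free methods of \cite{ckps,ccsw,ostrovskii} concern noise of bounded energy or Gaussian noise.

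Our contribution is an algorithm that needs no separation or incoherence, allows $N/\mathrm{polylog}\,N$ sources, and corrects spikes of arbitrary value at any rate below $1/2$. It works in every fixed dimension. We keep the random source phases and the random spike positions of \cite{ftwz,vha}. To our knowledge the result is new even in one dimension.

The algorithm gains one bit of accuracy per round. The main step is to show that a filter which nearly annihilates the signal on a small window must nearly annihilate each source separately. A model learned on a small window is then valid on the whole array. Several of our tools have earlier origins. The least singular value argument follows the rank-one and rank-two resolvent bounds of Aizenman and Molchanov \cite{am}. Our spectral mask is a regularized form of the Christoffel filter of Ostrovskii \cite{ostrovskii}. Reducing leverage scores by reweighting a few rows is due to Cohen et al.\ \cite{clmmps}; related scalings appear in \cite{hm,cp}. The comparison argument for $\ell_1$ norms is standard, see \cite{cp}. The last step of each round is a weighted, gridded form of the demixing program in \cite{ftwz,vha}.

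Section \ref{sec.model} gives the model, and Section \ref{sec.main} states the theorem and discusses its sharpness. The estimator is constructed in Section \ref{sec.alg}. Section \ref{sec.con} concludes. The remaining proofs are in the appendix.

\textbf{Notation}. For indices and frequencies, $|\cdot|$ is the maximum norm, with wrap-around on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We put $Q(s)=\{k\in\mathbb Z^d:|k|\le s\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. A Hermitian form is identified with its matrix. We set $\sgn0=0$. Positive constants $c,C$ depend only on the dimension $d$ and on the parameter $\eta$ below.

\section{Problem Formulation}\label{sec.model}
Let $J=Q(n)$ and $N=|J|=(2n+1)^d$. The signal is
\begin{equation}\label{signal}
X_k=\sum_{j=1}^ra_je^{i\omega_j\cdot k},\qquad k\in\mathbb Z^d .
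\end{equation}
The frequencies $\omega_j\in\mathbb T^d$ and the magnitudes $|a_j|$ are arbitrary and unknown. The phases of the $a_j$ are independent and uniform. We observe
\begin{equation}\label{obs}
Y_k=X_k+Z_k+W_k,\qquad k\in J .
\end{equation}
The spiky noise $Z$ is supported in a random set $\Omega$, independent of the phases. Each index belongs to $\Omega$ independently, with probability at most $(1-\gamma)/2$, where $0<\gamma\le1$. The dense noise satisfies $\|W\|_1\le\nu$. Apart from these conditions, $Z$ and $W$ are arbitrary. They may be chosen with full knowledge of $X$ and $\Omega$.

The algorithm receives $Y$, the numbers $\gamma$ and $\nu$, a bound $M\ge\sum_j|a_j|$, and a number of bits $t\ge1$. It does not need $r$. Fix $0<\eta\le1/2$ and put
\[
J'=Q(n'),\qquad n'=\lfloor(1-\eta)n\rfloor .
\]

\section{Robust Recovery Without Separation}\label{sec.main}
\begin{thm}\label{thm.main}
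There are a constant $c=c(d,\eta)>0$ and a deterministic algorithm, running in time polynomial in $N$ and $t$, with the following property. If
\begin{equation}\label{cond}
1\le r\le\frac{c\,\gamma^2N}{\log^{2d+2}(Nt)},
\end{equation}
then with probability at least $1-N^{-5}$, simultaneously for all admissible $Z$ and $W$, its output satisfies
\begin{equation}\label{concl}
\sum_{k\in J'}|X^{\rm out}_k-X_k|\le2^{-t}M+\frac{8\nu}{\gamma}.
\end{equation}
\end{thm}

No quantity in the theorem depends on the positions of the sources or on their dynamic range. When $\nu=0$, the algorithm returns clean data to $t$ bits, and any method for clean data can follow it. Let $\sigma$ be the $r$th singular value of the Vandermonde matrix $V=(e^{i\omega_j\cdot b})_{b,j}$, where $b\in\{0,\dots,n'-1\}^d$. Let $a_{\min}=\min_j|a_j|>0$.

\begin{cor}(Proof in Section \ref{pf.cor}).\label{cor}
Let $\nu=0$, $\sigma>0$ and $0<\epsilon<1/2$, and let $r$ be known. Suppose that \eqref{cond} holds with
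\[
t\ge C\log\frac{NM}{\sigma a_{\min}\epsilon}.
\]
Then, with probability at least $1-N^{-5}$, all $\omega_j$ and $a_j/M$ are recovered to accuracy $\epsilon$ in time polynomial in $N$ and $t$. If $r\le n'$ and the frequencies have distance at least $\Delta>0$, then $\sigma\ge r^{-1/2}(\Delta/\pi)^{r-1}$.
\end{cor}

For example, fix $\gamma$, and let $\Delta$, $a_{\min}/M$ and $\epsilon$ be as small as $\exp(-N^{10})$. In one dimension, every configuration of order $N/\log^4N$ sources is resolved. In two or more dimensions, for large $n$, every configuration of at most $(1-\eta)n$ sources is resolved. For comparison, clean data determine every signal only up to $r=n$, because $2n+2$ sources on an axis-parallel line have linearly dependent samples. Beyond that range, the corollary covers up to order $N/\log^{2d+2}N$ sources whenever $\sigma\ge\exp(-N^{10})$.

The restrictions in Theorem \ref{thm.main} cannot be relaxed much. The following examples use independent complex Gaussian amplitudes, which fall under the model after conditioning on the magnitudes.
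\begin{itemize}
\item \emph{The outlier rate.} At rate $1/2$, the set $\Omega$ and its complement have the same law. An independent copy of the signal, written on $\Omega$, cannot be told from $X$.
\item \emph{The number of sources.} If the frequencies form the subgroup of order $r=R^d$ generated by $(2\pi/R)\mathbb Z^d$, then $X$ consists of $r$ independent values, repeated periodically. Fix a positive outlier rate and take $r\approx KN/\log N$, with $K$ large in terms of that rate. With probability tending to one, all copies of some value lie in $\Omega$, and that value is lost.
\item \emph{The boundary.} For $d=2$, take the $4n+1$ frequencies $\frac{2\pi j}{4n+1}(1,1)$. Then $X$ has an independent value on each line $k_1+k_2=\mathrm{const}$ meeting $J$. The corner $(n,n)$ is lost whenever it is corrupted. Thus $J'$ cannot be replaced by $J$.
\end{itemize}

\section{Construction of the Estimator}\label{sec.alg}
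By scaling, take $M=1$. Put
\[
P=Nt,\qquad L=\lceil\log P\rceil,\qquad\Lambda=C_0\sqrt L,\qquad\beta=\Big(\frac{\gamma}{6\Lambda}\Big)^2,\qquad\lambda=\frac1{2\Lambda\sqrt N},
\]
where $C_0\ge1$ is the absolute constant of Lemma \ref{lem.maj}. When $c$ is small, \eqref{cond} implies that $P$ and $n/L$ are large and that $\gamma\ge N^{-1/2}$. We use these facts without further mention.

For $h\in\mathbb C^J$, let $\widehat h(\omega)=N^{-1}\sum_kh_ke^{-i\omega\cdot k}$. Let $\Gamma\subset\mathbb T^d$ be the grid of $N$ points with spacing $2\pi/(2n+1)$, so that $h_k=\sum_{f\in\Gamma}\widehat h(f)e^{if\cdot k}$.

We first fix a window. Put $\ell=\lfloor\eta n/(256L)\rfloor$. Convolve the indicator of $Q(n'+32L\ell)$ with $32L$ copies of the uniform distribution on $Q(\ell)$. The result $\chi$ takes values in $[0,1]$, equals one on $J'$, and is supported in $Q((1-\eta/2)n)$. The usual bound on the Dirichlet kernel gives
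\begin{equation}\label{window}
|\widehat\chi|\le1,\qquad|\widehat\chi(\omega)|\le P^{-32}\quad\text{for }|\omega|\ge\Theta:=\frac{e\pi}{2\ell+1}.
\end{equation}
Here $\Theta\le CL/n$, so a ball of radius $\Theta$ contains at most $CL^d$ points of $\Gamma$. Put $p=128L$, and let $m$ be the largest integer with
\begin{equation}\label{mdef}
(2p+4)m\le\eta n/2,\qquad2dm\Theta\le1/4 .
\end{equation}
The box $A=Q(m)$ then satisfies $N/|A|\le CL^d$.

Next we write Hankel matrices in a real basis. Let $U$ be the unitary matrix that passes from the exponentials $e^{i\omega\cdot b}$, $b\in A$, to sines and cosines. Define
\[
u(\omega)=|A|^{-1/2}U(e^{i\omega\cdot b})_{b\in A},\qquad\cH(x)=|A|^{-1}U(x_{b+b'})_{b,b'\in A}U^T\quad(x\in\mathbb C^{Q(2m)}).
\]
Then $u(\omega)$ is a real unit vector, and $\cH$ maps the sinusoid of frequency $\omega$ to $u(\omega)u(\omega)^T$. Also $\|\cH(x)\|\le\|x\|_\infty$.

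A \emph{round} starts from a number $\delta\ge\max(2^{-t},\nu)$ and an estimate $X'$ with
\begin{equation}\label{input}
|X'_k-X_k|\le\delta\qquad(k\in Q(2m)).
\end{equation}
It has three steps.

\textbf{Step 1: the model.} With $\tau=P^2\delta$ and $H'=\cH(X')$, form
\begin{align}
B'&=\tau^2(H'^*H'+\tau^2I)^{-1},\qquad\alpha'(\omega)=u(\omega)^TB'u(\omega),\label{Bdef}\\
q'(x)&=P^3\big\|(B'^{1/2})^T\cH(x)B'^{1/2}\big\|_F^2+4^{-t}\|x\|_2^2 .\label{qdef}
\end{align}
The mask $\alpha'$ is a trigonometric polynomial of degree at most $2m$ in each variable, with values in $[0,1]$. It will be small at every strong source.

\textbf{Step 2: coarse decoding.} Start from the weights $w'^{(0)}_k=1$ on $Q(2m)$, and iterate
\begin{equation}\label{witer}
w'^{(s+1)}_k=\min\Big\{1,\ \sqrt{\beta\big/\big[(D_s'^2+q')^{-1}\big]_{kk}}\Big\},\qquad D'_s=\diag(w'^{(s)}).
\end{equation}
Stop at the first $s$ for which $w'^{(s+1)}\ge w'^{(s)}/2$ in every coordinate. Put $w'=w'^{(s)}$, and let $k_0$ maximize $w'_k$. For each $k\in Q(n-4m)$, solve
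\begin{equation}\label{coarse}
\min_x\sum_{b\in Q(2m)}w'_b\,|Y_{k-k_0+b}-x_b|\quad\text{subject to}\quad\sqrt{q'(x)}\le P^{24}\delta,
\end{equation}
and set $\widetilde X_k=x_{k_0}$.

\textbf{Step 3: refinement.} Let $\psi$ be the convolution filter with frequency response $\Psi=(1-\alpha')^p$. It is supported in $Q(2mp)$. By \eqref{mdef}, the array
\[
Y^\circ=\chi\cdot(Y-\psi*\widetilde X)
\]
is well defined on $J$. With $g'_f=\max(2\alpha'(f)-1,0)$, solve
\begin{equation}\label{fine}
\min_{x\in\mathbb C^J}\ \sum_{f\in\Gamma}g'_f|\widehat x(f)|+\lambda\|Y^\circ-x\|_1 .
\end{equation}
The output of the round is $X^+=x+\psi*\widetilde X$ on $J'$.

Step 2 extends the estimate from the small box to almost the whole array, and loses a polynomial factor in accuracy. Step 3 regains that factor and one more bit.

\begin{prop}(Proof in Section \ref{pf.prop}).\label{prop}
Assume \eqref{cond}, and fix $\delta\ge\max(2^{-t},\nu)$. With probability at least $1-P^{-5}$, for all admissible $Z,W$ and all $X'$ satisfying \eqref{input},
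\[
\sum_{k\in J'}|X^+_k-X_k|\le\frac\delta2+\frac{4\nu}\gamma .
\]
\end{prop}

\begin{IEEEproof}[Proof of Theorem \ref{thm.main}]
Start from $X'=0$. Run $t$ rounds with the deterministic values $\delta_j=2^{-j}+8\nu/\gamma$, $j=0,\dots,t-1$. We have $\delta_j/2+4\nu/\gamma=\delta_{j+1}$ and $Q(2m)\subset J'$, so each output is a valid input for the next round. Proposition \ref{prop} is uniform in $X'$, so the same samples may be used in all rounds. A union bound gives \eqref{concl} with failure probability at most $tP^{-5}\le N^{-5}$.

The iteration \eqref{witer} stops within $P^2$ steps, as shown in Section \ref{pf.coarse}. Each round then solves at most $N+1$ second-order cone programs of polynomial size. For finite precision, first project each $Y_k$ onto the unit disc, which preserves the assumptions on the noise. All inverted matrices have condition number at most $2^{Ct}P^C$. The estimates below have enough slack to absorb rounding and optimization errors of size $2^{-Ct}P^{-C}$, with a larger $C$. This accuracy is attainable in polynomial time.
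\end{IEEEproof}

\section{Conclusion}\label{sec.con}
Under the random-phase model, randomly placed spiky noise does not limit resolution. It can be removed in polynomial time at any rate below one half, for a nearly linear number of sources in arbitrary position. The power of the logarithm in \eqref{cond} is larger than in the separated results of \cite{ftwz,vha}. We have not optimized the running time or tested the algorithm numerically. The theorem does not cover arbitrary source phases, or spike positions that depend on the signal.

\section{Appendix}
\subsection{Reference Quantities}
The quantities computed in a round depend on $\Omega$ through $X'$. Let $H,B,\alpha,q,w^{(s)},D_s,g$ denote the same quantities with $X$ in place of $X'$. These are independent of $\Omega$. The first lemma compares the two families and records the consequences of $\operatorname{rank}H\le r$.

\begin{lem}(Proof in Section \ref{pf.ref}).\label{lem.ref}
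Let $\kappa=3P^{-2}$.
\begin{enumerate}
\item[(a)] Under \eqref{input}, $e^{-\kappa}\alpha\le\alpha'\le e^\kappa\alpha$ and $e^{-2\kappa}q\preceq q'\preceq e^{2\kappa}q$.
\item[(b)] $\sum_{f\in\Gamma}(1-\alpha(f))\le CrL^d$. Changing one amplitude changes $\alpha$ by at most $CL^d$ in $\ell_1(\Gamma)$.
\item[(c)] $\tr(I+q)^{-1}\le CrL^d$.
\end{enumerate}
\end{lem}

The next lemma takes the place of the separation condition. Its left side contains the magnitudes of the sources, so it is unaffected by shifts of the window.

\begin{lem}(Proof in Section \ref{pf.key}).\label{lem.key}
For arbitrary frequencies and magnitudes, with probability at least $1-2P^{-6}$ over the phases,
\begin{equation}\label{key}
\sum_{j=1}^r|a_j|\,\alpha(\omega_j)\le P^{22}\delta .
\end{equation}
\end{lem}

Put $\xi_k=-1$ on $\Omega$ and $\xi_k=1$ elsewhere. Suppose $e$ satisfies $\sum_{k\notin\Omega}|e_k|\le\nu$. For weights $v_k\in[0,1]$ and any $h$, the triangle inequality gives
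\begin{equation}\label{lad}
\sum_kv_k\big(|e_k-h_k|-|e_k|\big)\ge\sum_k\xi_kv_k|h_k|-2\nu .
\end{equation}
The randomness of $\Omega$ enters only through the following bound on the right side.

\begin{lem}(Proof in Section \ref{pf.maj}).\label{lem.maj}
There is an absolute constant $C_0$ with the following property. Let $\mathcal A\subset\mathbb C^J$ be independent of $\Omega$ and consist of at most $2N$ vectors of Euclidean norm at most one. With probability at least $1-P^{-10}$, every combination $h=\sum_{v\in\mathcal A}c_vv$ satisfies
\[
\sum_k\xi_k|h_k|\ge\gamma\|h\|_1-\Lambda\sum_v|c_v| .
\]
\end{lem}

\subsection{Proof of Proposition \ref{prop}}\label{pf.prop}
We begin with the accuracy of Step 2.

\begin{lem}(Proof in Section \ref{pf.coarse}).\label{lem.coarse}
Outside an event of probability $2P^{-7}$, the following holds for all $Z,W,X'$. If \eqref{input} and \eqref{key} hold, then $|\widetilde X_k-X_k|\le P^{26}\delta$ on $Q(n-4m)$.
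\end{lem}

The data in Step 3 have the form
\[
Y^\circ=G+\chi Z+\chi W,\qquad G=\chi\cdot(X-\psi*\widetilde X).
\]
Call source $j$ \emph{weak} if $|a_j|\le5P^{22}\delta$. This does not depend on the phases. Define
\[
\Xi(f)=\sum_{j\text{ weak},\ |\omega_j-f|<\Theta}a_j\,\widehat\chi(f-\omega_j),\qquad f\in\Gamma .
\]
At the frequencies penalized in \eqref{fine}, only the weak sources remain.

\begin{lem}(Proof in Section \ref{pf.res}).\label{lem.res}
If \eqref{input}, \eqref{key} and the conclusion of Lemma \ref{lem.coarse} hold, then $|\widehat G(f)-\Xi(f)|\le P^{-4}\delta$ whenever $g'_f>0$.
\end{lem}

The role of a dual certificate is played by
\[
S_k=\sum_{f\in\Gamma}g_f\sgn(\Xi(f))\,e^{if\cdot k}.
\]

\begin{lem}(Proof in Section \ref{pf.flat}).\label{lem.flat}
With probability at least $1-P^{-10}$, we have $\max_{k\in J}|S_k|\le CL^d\sqrt{rL}$.
\end{lem}

Let $F$ consist of the points $f\in\Gamma$ that lie within $\Theta$ of a source or satisfy $\alpha(f)<7/8$. This set is independent of $\Omega$, and $|F|\le CrL^d$ by Lemma \ref{lem.ref}(b). Outside $F$ we have $\Xi(f)=0$, and $g'_f\ge1/2$ by Lemma \ref{lem.ref}(a).

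Let $\Pi_F$ be the orthogonal projection onto the sinusoids with frequencies in $F$. Each of its columns has norm $\sqrt{|F|/N}$. Apply Lemma \ref{lem.maj} to the normalized columns and the normalized grid sinusoids. Since $h_k=(\Pi_Fh)_k+\sum_{f\notin F}\widehat h(f)e^{if\cdot k}$, and $\Lambda\sqrt{|F|/N}\le\gamma/4$ by \eqref{cond}, we obtain
\begin{equation}\label{majF}
\sum_k\xi_k|h_k|\ge\frac{3\gamma}4\|h\|_1-\Lambda\sqrt N\sum_{f\notin F}|\widehat h(f)|\qquad\text{for all }h\in\mathbb C^J .
\end{equation}
The exceptional events so far do not involve $Z,W,X'$. Their total probability is at most $P^{-5}$. Assume that none occurs.

Let $x=G+h$ solve \eqref{fine}. By Lemma \ref{lem.res}, replacing $\widehat G$ by $\Xi$ changes the penalty by at most $P^{-3}\delta$, both at $G$ and at $x$. By Lemma \ref{lem.ref}(a), replacing $g$ by $g'$ changes each $S_k$ by at most $4\kappa N\le1$. The subgradient inequality for the modulus therefore gives
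\begin{equation}\label{pen}
\sum_fg'_f\big(|\widehat x(f)|-|\widehat G(f)|\big)\ge\frac12\sum_{f\notin F}|\widehat h(f)|-\frac{\|S\|_\infty+1}N\|h\|_1-2P^{-3}\delta .
\end{equation}
By \eqref{lad}, \eqref{majF} and the choice of $\lambda$,
\begin{equation}\label{fit}
\lambda\big(\|Y^\circ-x\|_1-\|Y^\circ-G\|_1\big)\ge\frac{3\gamma\lambda}4\|h\|_1-\frac12\sum_{f\notin F}|\widehat h(f)|-2\lambda\nu .
\end{equation}
Since $x$ is a minimizer, the left sides of \eqref{pen} and \eqref{fit} have a nonpositive sum. Lemma \ref{lem.flat} and \eqref{cond} give
\[
\frac{\|S\|_\infty+1}{N\lambda}\le CL^{d+1}\sqrt{r/N}\le\frac\gamma4 .
\]
Hence $\frac\gamma2\|h\|_1\le2\nu+2P^{-3}\delta/\lambda$, which implies $\|h\|_1\le4\nu/\gamma+\delta/2$. On $J'$ we have $\chi=1$, and so $X^+-X=h$. This proves the proposition.

\section{Proof of Lemma \ref{lem.ref}}\label{pf.ref}
(a) We have $\|H'-H\|\le\delta=P^{-2}\tau$. Replacing $H$ by $H'$ therefore multiplies the norm $(\|Hz\|_2^2+\tau^2\|z\|_2^2)^{1/2}$ by a factor in $[1-P^{-2},1+P^{-2}]$. Squaring and inverting gives $e^{-\kappa}B\preceq B'\preceq e^\kappa B$, and the claim for $\alpha$ follows. For any matrix $E$,
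\begin{equation}\label{mono}
\|(B^{1/2})^TEB^{1/2}\|_F^2=\tr(BE^*\overline BE).
\end{equation}
This expression is increasing in $B\succeq0$ and homogeneous of degree two. The claim for $q$ follows.

(b) Orthogonality on the grid gives $\sum_fu(f)u(f)^T=(N/|A|)I$. Thus, for Hermitian $E$,
\[
\sum_f|u(f)^TEu(f)|\le\frac N{|A|}\operatorname{rank}(E)\,\|E\| .
\]
Take $E=I-B$, which has rank at most $r$ and norm at most one. This proves the first claim. A change of one amplitude changes $H$ by a matrix of rank at most one. It changes $H^*H$, and hence $B$, by a matrix of rank at most two. The change in $B$ has norm at most one, because both matrices lie between $0$ and $I$. This proves the second claim.

(c) Let $\Pi$ be the orthogonal projection onto $(\ker H)^\perp$. Then $\tr\Pi\le r$ and $B\succeq I-\Pi$. For symmetric $E$, monotonicity in \eqref{mono} gives
\[
\|(B^{1/2})^TEB^{1/2}\|_F^2\ge\|(I-\Pi)^TE(I-\Pi)\|_F^2\ge\|E\|_F^2-2\|E\Pi\|_F^2 .
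\]
For $k\in Q(2m)$, let $E_k$ be the indicator matrix of $b+b'=k$. It has operator norm one and $n_k=\prod_l(2m+1-|k_l|)$ nonzero entries. The matrices $n_k^{-1/2}UE_kU^T$ form an orthonormal basis of the range of $\cH$. On that range, the form $E\mapsto\|E\Pi\|_F^2$ therefore has trace at most
\[
r\sum_kn_k^{-1}\le CrL^d .
\]
It follows that $\|E\Pi\|_F^2\le\|E\|_F^2/4$ on a subspace of codimension at most $CrL^d$. Since $\|\cH(x)\|_F\ge\|x\|_2/P$, we have $q(x)\ge\frac P2\|x\|_2^2$ on the corresponding subspace. By the min--max principle, $\tr(I+q)^{-1}\le CrL^d+2$.

\section{Proof of Lemma \ref{lem.key}}\label{pf.key}
We first prove a general bound on least singular values.

\begin{lem}\label{lem.lsv}
Let $v_1,\dots,v_R$ be real vectors with $\sum_jv_jv_j^T=I$. Let $\zeta_1,\dots,\zeta_R$ be independent and uniform on the unit circle, and put $K=\sum_j\zeta_jv_jv_j^T$. For $s\ge1$, with probability at least $1-R^2/(2s)$,
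\[
\|K^{-1}\|\le\sqrt2\,Rs .
\]
\end{lem}
\begin{IEEEproof}
Let $\phi(\zeta)$ be any polynomial that is affine in $\zeta_j$. Condition on the other variables, and write $\phi=a+b\zeta_j$. The event $|b|>s|\phi|$ is empty if $b=0$. Otherwise it places $\zeta_j$ in a disc of radius $1/s$, which meets the circle in an arc of length at most $\pi/s$. Hence
\begin{equation}\label{arc}
\mathbb P\{|\partial_j\phi|>s|\phi|\}\le\frac1{2s}.
\end{equation}

The polynomial $\phi=\det K$ is affine in each variable. It equals one at $\zeta=(1,\dots,1)$, so it is nonzero almost surely. Apply \eqref{arc} to $\phi$ for each $j$, and to $\partial_l\phi$ for each $j\ne l$. With the stated probability,
\[
|\partial_j\phi|\le s|\phi|,\qquad|\partial_j\partial_l\phi|\le s^2|\phi|\qquad\text{for all }j\text{ and all }l\ne j .
\]

Put $T_{jl}=v_j^TK^{-1}v_l$. Since $K$ is symmetric, $T_{jl}=T_{lj}$. Differentiating the determinant gives
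\[
\frac{\partial_j\phi}\phi=T_{jj},\qquad\frac{\partial_j\partial_l\phi}\phi=T_{jj}T_{ll}-T_{jl}^2 .
\]
Thus every entry of $T$ has modulus at most $\sqrt2s$. The real matrix $O=(v_1,\dots,v_R)$ satisfies $OO^T=I$. Therefore $K^{-1}=OTO^T$ and $\|K^{-1}\|\le\|T\|\le\sqrt2Rs$.
\end{IEEEproof}

Write $u_j=u(\omega_j)$. Then $H=\sum_ja_ju_ju_j^T$. Introduce the real matrices
\[
\Sigma=\sum_j|a_j|u_ju_j^T,\qquad\Sigma_\tau=\Sigma+\tau I .
\]
Apply Lemma \ref{lem.lsv} with $s=P^8$ to the vectors $\sqrt{|a_j|}\,\Sigma_\tau^{-1/2}u_j$ together with the columns of $\sqrt\tau\,\Sigma_\tau^{-1/2}$. There are at most $2P$ vectors. The first group carries the phases of the sources. Give the second group auxiliary independent phases, and collect them in a diagonal unitary matrix $\Phi$. Then
\[
K=\Sigma_\tau^{-1/2}(H+\tau\Phi)\Sigma_\tau^{-1/2},
\]
and $\|K^{-1}\|\le3P^9$ with probability at least $1-2P^{-6}$. On this event, every $z$ satisfies
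\[
\|\Sigma_\tau^{1/2}z\|_2\le3P^9\|\Sigma_\tau^{-1/2}(H+\tau\Phi)z\|_2\le3P^9\tau^{-1/2}\big(\|Hz\|_2+\tau\|z\|_2\big).
\]
Squaring gives
\[
\Sigma\preceq18P^{18}\tau^{-1}(H^*H+\tau^2I)=18P^{18}\tau B^{-1}.
\]
This inequality does not involve $\Phi$, so it holds with at least the same probability over the source phases alone. It implies
\[
\sum_j|a_j|\alpha(\omega_j)=\tr(B\Sigma)\le18P^{18}\tau|A|\le P^{22}\delta .
\]

\section{Proof of Lemma \ref{lem.maj}}\label{pf.maj}
Condition on $\mathcal A$. Let $\mathcal K$ be the set of combinations with $\sum_v|c_v|\le1$, and put
\[
\phi(\xi)=\sup_{h\in\mathcal K}\sum_k(\E\xi_k-\xi_k)|h_k| .
\]
Let $z_k,z_k'$ be independent standard real Gaussians. Symmetrization, followed by comparison of random signs with Gaussians, gives $\E\phi\le\sqrt{2\pi}\,\E\sup_{h\in\mathcal K}\sum_kz_k|h_k|$.

The Sudakov--Fernique inequality \cite{vershynin} states that a centered Gaussian process with smaller mean-square increments has a smaller expected supremum. Since the modulus is $1$-Lipschitz, it yields
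\[
\E\sup_{h\in\mathcal K}\sum_kz_k|h_k|\le\E\sup_{h\in\mathcal K}\sum_k(z_k\operatorname{Re}h_k+z_k'\operatorname{Im}h_k)=\E\max_{v\in\mathcal A}|\langle z+iz',v\rangle| .
\]
The last quantity is at most an absolute constant times $\sqrt L$.

The function $\phi$ is convex and $1$-Lipschitz, because $\|h\|_2\le1$ on $\mathcal K$. By Talagrand's inequality \cite{vershynin}, such a function of independent variables in $[-1,1]$ has sub-Gaussian deviations from its mean, with an absolute constant. Hence $\phi\le C_0\sqrt L$ with probability at least $1-P^{-10}$. The lemma follows from $\E\xi_k\ge\gamma$ and homogeneity.

\section{Proof of Lemma \ref{lem.coarse}}\label{pf.coarse}
\subsection{The Weights}
The map \eqref{witer} preserves the coordinatewise order, and its first step does not increase the weights. Both sequences $w^{(s)}$ and $w'^{(s)}$ are therefore nonincreasing. Since $q'\succeq4^{-t}I$, all computed weights are at least $2^{-t}\sqrt\beta\ge2^{-t}/P$. Every step before stopping halves at least one of them. Thus the iteration stops at some $s\le N(t+2L)\le P^2$.

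We claim that
\begin{equation}\label{wstable}
e^{-\kappa}w^{(s)}\le w'^{(s)}\le e^\kappa w^{(s)}\qquad\text{for all }s .
\end{equation}
This holds for $s=0$. If it holds for $s$, then Lemma \ref{lem.ref}(a) places $D_s'^2+q'$ between $e^{-2\kappa}$ and $e^{2\kappa}$ times $D_s^2+q$. Formula \eqref{witer} gives the claim for $s+1$.

Call $s\le P^2$ \emph{balanced} if $w^{(s+1)}\ge w^{(s)}/3$. This property is independent of $\Omega$. By \eqref{wstable}, the stopping index is balanced. For a balanced $s$, write $w=w^{(s)}$, $D=D_s$ and
\[
E=D(D^2+q)^{-1}D,\qquad0\preceq E\preceq I .
\]
Formula \eqref{witer} gives $E_{kk}\le\beta(w_k/w_k^{(s+1)})^2\le9\beta$. As $E^2\preceq E$, each column of $E$ has norm at most $3\sqrt\beta$.

If $w_k<1$, then $s\ge1$ and
\[
E_{kk}=\beta\,\frac{[(D_s^2+q)^{-1}]_{kk}}{[(D_{s-1}^2+q)^{-1}]_{kk}}\ge\beta .
\]
On the other hand, $D^2\preceq I$ and Lemma \ref{lem.ref}(c) give
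\[
\tr E=\tr\big(I-q(D^2+q)^{-1}\big)\le\tr(I+q)^{-1}\le CrL^d .
\]
So at most $CrL^{d+1}/\gamma^2$ weights are below one. By \eqref{cond}, this is less than $|A|$, and some weight equals one. It follows from \eqref{wstable} that the selected index satisfies $w_{k_0}\ge e^{-2\kappa}\ge1/2$.

\subsection{The Regression}
For $h\in\mathbb C^{Q(2m)}$, decompose
\[
Dh=E(Dh)+D(D^2+q)^{-1}qh .
\]
The second term has Euclidean norm at most $\sqrt{q(h)}$, since $D(D^2+q)^{-1/2}$ and $(D^2+q)^{-1/2}q^{1/2}$ are contractions. Fix a translation $y\in Q(n-2m)$. Apply Lemma \ref{lem.maj} to the columns of $E/(3\sqrt\beta)$ and the coordinate vectors, all translated by $y$. As $3\Lambda\sqrt\beta=\gamma/2$, we obtain
\begin{equation}\label{majw}
\sum_b\xi_{y+b}w_b|h_b|\ge\frac\gamma2\|Dh\|_1-\Lambda\sqrt{Nq(h)}\qquad\text{for all }h .
\end{equation}
A union bound makes this valid for all $y$ and all balanced $s$, outside an event of probability at most $N(P^2+1)P^{-10}\le2P^{-7}$. By \eqref{wstable}, we may replace $w$ by $w'$ on the left if we replace $\gamma/2$ by $\gamma/4$.

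For a sinusoid of frequency $\omega$, the Frobenius norm in the definition of $q$ equals $\alpha(\omega)$. The triangle inequality and \eqref{key} therefore give, for every $y$,
\[
\sqrt{q'(X_{y+\cdot})}\le e^\kappa\Big(P^{3/2}\sum_j|a_j|\alpha(\omega_j)+2^{-t}\sqrt N\Big)\le P^{24}\delta .
\]
Thus the true window is feasible in \eqref{coarse}. Take $y=k-k_0$, and let $h$ be the minimizer minus the true window. Then $\sqrt{q(h)}\le3P^{24}\delta$. Optimality, \eqref{lad} and \eqref{majw} yield
\[
\frac\gamma4\|Dh\|_1\le2\nu+3\Lambda\sqrt NP^{24}\delta .
\]
Finally, $w_{k_0}\ge1/2$, $\nu\le\delta$ and $\gamma\ge N^{-1/2}$. Hence $|\widetilde X_k-X_k|=|h_{k_0}|\le P^{26}\delta$.

\section{Proof of Lemma \ref{lem.res}}\label{pf.res}
Let $e=\widetilde X-X$ on $Q(n-4m)$, extended by zero. Write $e_k=\int e^{i\omega\cdot k}\,d\mu_e(\omega)$. By Fourier inversion, $\mu_e$ may be taken with total variation at most $\|e\|_1\le P^{27}\delta$.

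Let $X^{\rm w}$ be the sum of the weak sources. On the support of $\chi$,
\[
(X-\psi*\widetilde X)_k=X^{\rm w}_k+\int e^{i\omega\cdot k}\,d\mu(\omega),
\]
where, with $[\omega]$ denoting the unit mass at $\omega$,
\[
\mu=\sum_{j\text{ not weak}}a_j(1-\Psi(\omega_j))[\omega_j]-\Psi\cdot\Big(\sum_{j\text{ weak}}a_j[\omega_j]+\mu_e\Big).
\]
We have $0\le1-\Psi\le p\alpha'\le2p\alpha$. By \eqref{key},
\[
\|\mu\|_{\rm TV}\le(2pP^{22}+5P^{23}+P^{27})\delta\le2P^{27}\delta .
\]

Consider the set $\{\alpha'\ge1/4\}$. On it $\alpha\ge1/5$, so \eqref{key} shows that all its sources are weak. On the same set $\Psi\le e^{-p/4}\le P^{-32}$. Therefore
\[
|\mu|(\{\alpha'\ge1/4\})\le2P^{-5}\delta .
\]

Suppose that $g'_f>0$, that is, $\alpha'(f)>1/2$. Bernstein's inequality bounds each partial derivative of $\alpha'$ by $2m$. By \eqref{mdef}, the ball of radius $\Theta$ about $f$ lies in $\{\alpha'\ge1/4\}$. Splitting the integral at this ball and using \eqref{window}, we get
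\[
\Big|\int\widehat\chi(f-\omega)\,d\mu(\omega)\Big|\le4P^{-5}\delta .
\]
The weak sources outside the ball contribute at most $5P^{-9}\delta$ to $\widehat G(f)$. Those inside contribute $\Xi(f)$. The total error is at most $P^{-4}\delta$.

\section{Proof of Lemma \ref{lem.flat}}\label{pf.flat}
The weights $g_f$ depend on all the phases, so the terms of $S_k$ are not independent. We use symmetry and bounded differences instead.

Multiply all amplitudes by $e^{i\theta}$. This preserves their joint law, leaves $H^*H$ and $g$ unchanged, and multiplies $\Xi$ by $e^{i\theta}$. Hence $\E S_k=0$.

Now change the phase of one source. Then $\Xi$ changes at no more than $CL^d$ grid points. By Lemma \ref{lem.ref}(b), $g$ changes by at most $CL^d$ in $\ell_1(\Gamma)$. Thus $S_k$ changes by at most $b=CL^d$.

McDiarmid's inequality \cite{vershynin} applies to a real function of $r$ independent variables with differences at most $b$. It bounds the probability of a deviation $s$ from the mean by $2\exp(-2s^2/(rb^2))$. Apply it to the real and imaginary parts of $S_k$ with $s=3b\sqrt{rL}$, and take a union bound over $k\in J$.

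\section{Proof of Corollary \ref{cor}}\label{pf.cor}
This is the usual matrix pencil argument \cite{hua}. Take $M=1$ and put $K=N/(\sigma a_{\min})$. Let $e_l$ be the $l$th coordinate vector. With $b,b'\in\{0,\dots,n'-1\}^d$, define
\[
T_0=(X_{b-b'})=V\diag(a_j)V^*,\qquad T_l=(X_{b-b'+e_l})=VE_l\diag(a_j)V^*,
\]
where $E_l=\diag(e^{i\omega_j\cdot e_l})$. All indices lie in $J'$, so Theorem \ref{thm.main} gives these matrices within $N2^{-t}$.

The matrix $T_0$ has rank $r$, and its $r$th singular value is at least $\sigma^2a_{\min}$. Let $O$ consist of the leading $r$ left singular vectors of its estimate. By Wedin's theorem \cite{ss}, the range of $O$ is within angle $K^C2^{-t}$ of the range of $V$. In particular, $O^*V$ has least singular value at least $\sigma/2$. The matrices
\[
(O^*T_lO)(O^*T_0O)^{-1}=(O^*V)E_l(O^*V)^{-1}
\]
are then known within $K^C2^{-t}$. Their common eigenbasis has condition number at most $K^C$.

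Any two columns of $V$ are at distance at least $\sigma$, so the frequencies are at distance at least $K^{-C}$. Each difference of two eigenvalues of $\sum_lz^{l-1}E_l$ is therefore a polynomial in $z$ of degree below $d$, with a coefficient of modulus at least $K^{-C}$. These polynomials have fewer than $dr^2$ zeros in total. Some root of unity $z$ of order $2dr^2$ is at distance at least $c/r^2$ from all of them. For this $z$, all eigenvalue gaps are at least $K^{-C}$.

Try all these roots of unity and keep the combination with the largest computed gap. The perturbation bounds for simple eigenvalues and their eigenvectors \cite{ss} give the common eigenbasis, and hence the frequencies, within $K^C2^{-t}$. Least squares with $V$ then gives the amplitudes within $K^C2^{-t}\le\epsilon$.

Finally, let $r\le n'$. For each $j$ and each $j'\ne j$, choose a coordinate $l$ in which $\omega_j$ and $\omega_{j'}$ differ by at least $\Delta$. Take the affine function of $e^{i\omega\cdot e_l}$ that equals one at $\omega_j$ and zero at $\omega_{j'}$. Its coefficients have $\ell_1$ norm at most $\pi/\Delta$. The product over $j'$ has degree at most $r-1$, and its coefficients have $\ell_1$ norm at most $(\pi/\Delta)^{r-1}$. These coefficient vectors are the rows of a left inverse of $V$. This gives the bound on $\sigma$.

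\end{document}
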